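# THE GENERAL DISTANCE PROBLEM IN $L_p$ SYNTHESIS

Claude

*Autonomous unpublished manuscript*

## Abstract

The general distance problem is considered with disturbances measured in $L_p$ and errors in $L_q$, where $1<p,q<\infty$. The plant is linear and bounded, its measurement map is onto, and its control map is bounded below. The controller is causal and may be nonlinear. The optimal gain is shown to equal a square-function norm of the 4-block operators, up to factors which depend only on $p$ and $q$. This norm is expressed exactly through the optimal norms of weighted $H_\infty$ problems. The usual operator norm determines the optimal gain up to a constant for all such plants if and only if $p\le2\le q$. Linear controllers are optimal up to a constant for all such plants if and only if $q\le2\le p$. As an application, the Mahler measure is shown to give the optimal $\ell_p$ gain in scalar one-step prediction for $1<p\le2$, and in single-input sensitivity minimization by state feedback for $2\le p<\infty$. Here poles and zeros on the unit circle are excluded, and the factors do not depend on the order of the system.

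## Notation

All signals are real, and all measures are σ-finite.

$s'\triangleq s/(s-1)$, $\quad s^*\triangleq\max(s,s')$, $\quad\kappa_s\triangleq\max(1,s-1)^{1/2}$, $\quad x_+\triangleq\max(x,0)$

$\langle h,z\rangle\triangleq\int hz$

$\mathcal M^\perp\triangleq$ the annihilator of $\mathcal M$ in the dual space

$S(f)\triangleq(\sum_if_i^2)^{1/2}$, the pointwise *square function* of a finite list $f=(f_i)$

$D\triangleq$ the unit delay, with transfer function $\zeta$

## 1. Introduction

The subject of this paper is the following $L_p$ form of the "General Distance Problem" (**GDP**):

Given bounded linear operators $T,U,V$, find the smallest $\gamma$ for which some causal map $Q$ satisfies

$$\|Tw-UQ(Vw)\|_q\le\gamma\|w\|_p\qquad\text{for all }w. \tag{1.1}$$

The optimal gain is denoted by $\gamma_o$, and the infimum over linear $Q$ by $\gamma_{lin}$. Throughout, $1<p,q<\infty$. The disturbance $w$ belongs to $X=L_p(\mu)$ and the error to $Y=L_q(\nu)$.

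The measurement $y=Vw\in L_p$ and the control $v=Q(y)\in L_q$ are signals on the time axis $\mathbb Z$ or $\mathbb R$. They have finitely many channels, and their norms are taken over time and channels together. In discrete time the number of channels may vary with time and may be zero, so finite horizons are included. *Causal* means that $Q(y)$ and $Q(y')$ agree before time $t$ whenever $y$ and $y'$ do.

The triple $(T,U,V)$ is called a *plant* if

$$V\text{ is onto and }U\text{ is bounded below.} \tag{1.2}$$

This is assumed from now on. By the open mapping theorem, every $Q$ satisfying (1.1) then has finite gain.

The problem comes from feedback synthesis. The Youla parametrization used by Chu and Doyle [6] writes the closed loop as $T-UQV$, with $U$ rational inner and $V$ rational co-inner. The identities $U^*U=I$ and $VV^*=I$ hold on every $L_s$, so (1.2) is satisfied. When $p=q=2$, unitary invariance reduces the problem to the "4-block problem"

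$$T=\begin{bmatrix}R_{11}&R_{12}\\R_{21}&R_{22}\end{bmatrix},\qquad U=\begin{bmatrix}I\\0\end{bmatrix},\qquad V=\begin{bmatrix}I&0\end{bmatrix}. \tag{1.3}$$

Norm-preserving dilation then shows that $\gamma_o$ is the norm of a single operator $\Gamma_R$ [6]. The time-varying version is found in [3,9], and nonlinear controllers give no improvement [14].

Neither unitary invariance nor norm-preserving dilation is available for other exponents. For peak-to-peak gain there is a separate theory, based on linear programming [7], in which nonlinear controllers can do better [19]. For $p=q$ different from $1,2,\infty$ we know of no published distance formula for general plants. The lack of one is noted even for scalar Hankel operators in [2] and [4, Problem 2.12].

In Section 2 we attach to each plant a number $\rho$ whose definition does not involve controllers. We prove that $\gamma_o/\rho$ lies between positive constants depending only on the exponents. When $p=q$,

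$$(p^*-1)^{-1/2}\rho\le\gamma_o\le(p^*-1)^2\rho. \tag{1.4}$$

The order of the plant, the number of channels and the horizon do not enter. At $p=2$ this is the classical equality. In Section 3, $\rho$ is expressed through weighted $H_\infty$ problems. Section 4 determines the exponents for which the operator norm suffices, and those for which linear controllers suffice. Section 5 shows that finite memory costs arbitrarily little for discrete-time plants with summable impulse responses when $p=q$. In Section 6, $\rho$ is evaluated for a prediction problem and its dual.

## 2. Optimal Solutions and the Distance Formula

For $t\in[-\infty,\infty]$, define

$$\mathcal N_t=\{f\in X:\ Vf\text{ vanishes before }t\},\qquad \mathcal M_t=\{Uv:\ v\text{ vanishes before }t\}.$$

These are the disturbances which have not been seen before time $t$, and the corrections which can still be made. They are closed subspaces and decrease with $t$. Note that $\mathcal N_{-\infty}=X$, $\mathcal M_{-\infty}=\operatorname{ran}U$, $\mathcal N_\infty=\ker V$ and $\mathcal M_\infty=\{0\}$.

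The 4-block operators of the plant are

$$\Gamma_t:\mathcal N_t\to Y/\mathcal M_t,\qquad\Gamma_tf=Tf+\mathcal M_t,$$

and we write $\|\Gamma\|=\sup_t\|\Gamma_t\|$. For (1.3), $\Gamma_0$ is the operator $\Gamma_R$ of [6].

A *test list* is a finite list of triples $(t_i,f_i,h_i)$ with $f_i\in\mathcal N_{t_i}$ and $h_i\in\mathcal M_{t_i}^\perp$. Times may be repeated. Let $\rho$ be the least constant such that, for every test list,

$$\sum_i\langle h_i,Tf_i\rangle\le\rho\,\|S(f)\|_p\,\|S(h)\|_{q'}. \tag{2.1}$$

Lists with one term give $\|\Gamma\|\le\rho$.

The following known inequality will be used.

**Lemma 2.1** ([5], [12, Section 4.2])

Let $1<s,r<\infty$. Let $E_0,\dots,E_{m+1}=I$ be the conditional expectations of successively finer partitions of a finite probability space. Put $E_{-1}=0$ and $\Delta_j=E_{j+1}-E_j$. Then every $L_s$-valued random variable $\xi$ satisfies

$$\big(\mathbb E\|S(\Delta\xi)\|_s^r\big)^{1/r}\le\beta(s,r)\big(\mathbb E\|\xi\|_s^r\big)^{1/r},$$

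where $\Delta\xi=(\Delta_j\xi)_j$ and $\beta(s,r)$ depends only on $s$ and $r$. One may take $\beta(s,s)=s^*-1$.

The case $r=s$ is Burkholder's square function inequality, integrated over the underlying measure. The general case follows from Khintchine's inequality and the unconditionality of $L_s$-valued martingale differences.

**Theorem 2.2**

For every plant,

$$\frac{\rho}{\kappa_p\kappa_{q'}}\le\gamma_o\le C_{p,q}\,\rho,\qquad C_{p,q}=(p^*-1)\,\beta(q',p').$$

In particular, (1.4) holds when $p=q$. An optimal $Q$ exists. If $X,Y$ are signal spaces and $T,U,V$ commute with time shifts, it can be chosen time-invariant.

**Proof**

Call a map $K:X\to\mathcal M_{-\infty}$ *admissible* if, for all $t\in[-\infty,\infty]$,

$$w-w'\in\mathcal N_t\ \Rightarrow\ K(w)-K(w')\in\mathcal M_t. \tag{2.2}$$

If $Q$ is causal, then $K=U\circ Q\circ V$ is admissible. Conversely, (2.2) with $t=\infty$ shows that an admissible $K$ depends only on $Vw$. By (1.2), $K=U\circ Q\circ V$ for a unique $Q$, and (2.2) makes $Q$ causal. We may therefore work with $K$.

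*(i) The lower bound.*

Let $K$ be admissible with $\|Tw-K(w)\|_q\le\gamma\|w\|_p$ for all $w$. Given a test list, take independent random signs $\varepsilon_i$ and put

$$w=\sum_i\varepsilon_if_i,\qquad\eta=\sum_i\varepsilon_ih_i.$$

Reversing $\varepsilon_i$ changes $w$ by an element of $\mathcal N_{t_i}$. By (2.2), it leaves $\langle h_i,K(w)\rangle$ unchanged. Hence $\mathbb E\langle\eta,K(w)\rangle=0$, and

$$\sum_i\langle h_i,Tf_i\rangle=\mathbb E\langle\eta,Tw-K(w)\rangle\le\gamma\,(\mathbb E\|w\|_p^2)^{1/2}(\mathbb E\|\eta\|_{q'}^2)^{1/2}.$$

Now $(\mathbb E\|w\|_p^2)^{1/2}\le\kappa_p\|S(f)\|_p$. This follows from Minkowski's inequality if $p\le2$, and from the inequalities of Jensen and Khintchine if $p\ge2$. The same estimate applies to $\eta$. Thus $\rho\le\kappa_p\kappa_{q'}\gamma$. Taking $K=0$ shows that $\rho$ is finite.

*(ii) Simultaneous correction.*

Given $f_i\in\mathcal N_{t_i}$, $1\le i\le n$, there exist $g_i\in\mathcal M_{t_i}$ such that

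$$\big\|S\big((Tf_i-g_i)_i\big)\big\|_q\le\rho\,\|S(f)\|_p. \tag{2.3}$$

Indeed, $L_q(\nu;\ell_2^n)$ is reflexive, with dual $L_{q'}(\nu;\ell_2^n)$. The distance from $(Tf_i)$ to the closed subspace $\prod_i\mathcal M_{t_i}$ is therefore attained. It equals the supremum of $\sum_i\langle h_i,Tf_i\rangle$ over the unit ball of $\prod_i\mathcal M_{t_i}^\perp$, and (2.1) gives (2.3).

Each $g_i$ may depend on the whole list, including its later terms. The next step removes this dependence on the future.

*(iii) Random disturbances with finitely many values.*

Put $C=C_{p,q}\rho$. Let $W\subset X$ be finite, and let $\mathcal K_W$ be the space of maps $W\to\mathcal M_{-\infty}$ which satisfy (2.2) on $W$. Let $w$ be drawn from a strictly positive probability distribution on $W$. We claim that some $K\in\mathcal K_W$ satisfies

$$\mathbb E\|Tw-K(w)\|_q^p\le C^p\,\mathbb E\|w\|_p^p. \tag{2.4}$$

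For each $f\in X$ there is a largest $t\in[-\infty,\infty]$ with $f\in\mathcal N_t$. Call it $\tau(f)$. Let $t_0<\dots<t_m=\infty$ be the values of $\tau(w-w')$ for $w,w'\in W$, and put $t_{-1}=-\infty$.

For $0\le j\le m$, let $E_j$ be the conditional expectation for the partition of $W$ into classes modulo $\mathcal N_{t_j}$. These partitions become finer as $j$ increases. Put $E_{-1}=0$, $E_{m+1}=I$ and

$$d_j=\Delta_jw,\qquad -1\le j\le m.$$

For $j\ge0$, each value of $d_j$ is a difference of two averages of points in one class modulo $\mathcal N_{t_j}$. Hence $d_j\in\mathcal N_{t_j}$. This also holds for $j=-1$, since $\mathcal N_{-\infty}=X$.

Apply (2.3) separately to each outcome. This gives random variables $g_j\in\mathcal M_{t_j}$ such that $x_j=Td_j-g_j$ satisfies

$$\|S(x)\|_q\le\rho\,\|S(d)\|_p\qquad\text{for every outcome.} \tag{2.5}$$

Define

$$K=\sum_{j=-1}^m\Delta_jg_j.$$

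The term $\Delta_jg_j$ takes values in $\mathcal M_{t_j}$. Suppose that $\tau(w-w')=t_i$. The terms with $j<i$ are constant on classes modulo $\mathcal N_{t_i}$, so they agree at $w$ and $w'$. The other terms lie in $\mathcal M_{t_i}$. Thus $K(w)-K(w')\in\mathcal M_t$ for all $t\le t_i$, and $K\in\mathcal K_W$.

Since $\Delta_jTd_j=Td_j$, the error is $z=Tw-K(w)=\sum_j\Delta_jx_j$. For any $L_{q'}$-valued random variable $\eta$,

$$\begin{aligned}\mathbb E\langle\eta,z\rangle&=\mathbb E\sum_j\langle\Delta_j\eta,x_j\rangle\\&\le\mathbb E\big[\|S(\Delta\eta)\|_{q'}\|S(x)\|_q\big]\\&\le\beta(q',p')\,(\mathbb E\|\eta\|_{q'}^{p'})^{1/p'}\cdot\rho\,(p^*-1)\,(\mathbb E\|w\|_p^p)^{1/p}.\end{aligned}$$

The last line uses Hölder's inequality, (2.5), and Lemma 2.1 for both $\eta$ and $w$. Taking the supremum over $\eta$ proves (2.4).

*(iv) The worst case on a finite set.*

Put $\phi_w(K)=\|Tw-K(w)\|_q^p-C^p\|w\|_p^p$. The function $\max_{w\in W}\phi_w$ is convex, continuous and coercive on the reflexive space $\mathcal K_W$. Let $\delta$ be its minimum.

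Consider the vectors $c\in\mathbb R^W$ for which some $K\in\mathcal K_W$ has $\phi_w(K)<c_w$ for all $w$. They form an open convex set which is stable under increase of coordinates and omits $(\delta,\dots,\delta)$. A separating hyperplane gives a probability vector $\pi$ such that

$$\sum_w\pi_w\phi_w(K)\ge\delta\qquad\text{for all }K\in\mathcal K_W.$$

The functions $\phi_w$ are bounded below. If $\delta>0$, the sum therefore stays positive for all $K$ when $\pi$ is mixed with a small amount of the uniform distribution. This contradicts (2.4). Hence $\delta\le0$.

*(v) All disturbances.*

By (iv), each set

$$\{g\in\mathcal M_{-\infty}:\ \|Tw-g\|_q\le C\|w\|_p\},\qquad w\in X,$$

is nonempty. These sets are weakly compact, so their product over $w\in X$ is compact. Each instance of (2.2) defines a closed subset of the product. By (iv), any finitely many of these subsets intersect. Hence they all intersect, and $\gamma_o\le C$.

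In the same topology, the admissible maps with error gain at most $\gamma$ form a compact convex set. It is nonempty for every $\gamma>\gamma_o$, and hence for $\gamma=\gamma_o$. For a time-invariant plant, conjugation by time shifts gives commuting continuous affine maps of this set into itself. The Markov–Kakutani theorem provides a common fixed point. ∎

The *transpose* of $(T,U,V)$ is the plant $(T^*,V^*,U^*)$, with time reversed and with exponents $(q',p')$. A nonlinear controller cannot be transposed. The duality between estimation and control nevertheless survives in the following form.

**Corollary 2.3**

A plant and its transpose have the same $\rho$, $\|\Gamma\|$ and $\gamma_{lin}$. Their optimal gains $\gamma_o$ agree up to a factor depending only on $p$ and $q$.

**Proof**

By (1.2), $U^*$ is onto and $V^*$ is bounded below. Also,

$$\mathcal M_t^\perp=\{h:\ U^*h\text{ vanishes from }t\text{ on}\},\qquad\mathcal N_t^\perp=\{V^*y:\ y\text{ vanishes from }t\text{ on}\}.$$

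After time reversal, these are the pairs of subspaces belonging to the transpose. Thus transposition exchanges $f_i$ and $h_i$ in (2.1). A bounded linear $K$ maps $\mathcal N_t$ into $\mathcal M_t$ exactly when $K^*$ maps $\mathcal M_t^\perp$ into $\mathcal N_t^\perp$. The last assertion follows from Theorem 2.2. ∎

**Remarks**

(i) The number $\rho$ is a version, for subspaces and quotients, of the R-bound of a family of operators. The connection between R-bounds and operator-valued martingale transforms is studied in [11]. The estimate of $\sum_j\Delta_jx_j$ is a form of Stein's inequality [18]. Minimax arguments have been combined with martingale inequalities to obtain causal strategies in online learning; see [10].

(ii) Suppose that the disturbance and the error each consist of at most $n$ numbers, where $n\ge8$. With $p=q=\ln n$ we have $\|\cdot\|_\infty\le\|\cdot\|_p\le e\|\cdot\|_\infty$. The optimal peak-to-peak gain therefore lies between $\rho/(e\sqrt{\ln n})$ and $e(\ln n)^2\rho$.

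## 3. Reduction to Weighted $H_\infty$ Problems

Let $a$ and $b$ denote strictly positive probability densities with respect to $\mu$ and $\nu$. Put

$$\|f\|_a^2=\int f^2a^{1-2/p}\,d\mu,\qquad\|h\|_b^2=\int h^2b^{1-2/q'}\,d\nu,$$

and let $\mathcal H_a,\mathcal H_b$ be the corresponding Hilbert spaces. Define

$$\gamma_2(a,b)=\sup_t\ \sup\big\{\langle h,Tf\rangle:\ f\in\mathcal N_t,\ h\in\mathcal M_t^\perp,\ \|f\|_a\le1,\ \|h\|_b\le1\big\}.$$

This is the classical 4-block norm when the disturbance energy has weight $a^{1-2/p}$ and the error energy has weight $b^{1-2/q}$. For signals, the weights depend on time and channel. The next lemma is the usual distance formula [3,6,9], in a form which allows unbounded weights. It identifies $\gamma_2(a,b)$ as the optimal norm of the weighted problem.

**Lemma 3.1**

If $\gamma_2(a,b)<\infty$, there is a bilinear form of norm $\gamma_2(a,b)$ on $\mathcal H_a\times\mathcal H_b$ which agrees with $\langle h,Tf\rangle$ on $(\mathcal N_t\cap\mathcal H_a)\times(\mathcal M_t^\perp\cap\mathcal H_b)$ for every $t$.

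**Proof**

Take $t_1<\dots<t_n$. Let $N_i$ and $L_i$ be the Hilbert space closures of the two factors at time $t_i$. The $N_i$ decrease and the $L_i$ increase. By continuity, we have compatible forms of norm at most $\gamma_2(a,b)$ on the spaces $N_i\times L_i$.

Parrott's theorem [16] states that forms on $N_1\times L_1$ and $N_2\times L_2$ which agree on $N_2\times L_1$ have a common extension to $N_1\times L_2$, with norm the larger of their norms. Repeating this gives a form on $N_1\times L_n$, which we extend by zero on the orthogonal complements. Weak compactness of a ball of forms then treats all $t$ together. ∎

**Theorem 3.2**

For every plant,

$$\rho=\begin{cases}\sup_b\inf_a\gamma_2(a,b)&\text{if }p\ge2,\ q\ge2,\\ \sup_a\inf_b\gamma_2(a,b)&\text{if }p\le2,\ q\le2,\\ \sup_{a,b}\gamma_2(a,b)&\text{if }p\le2\le q,\\ \inf_{a,b}\gamma_2(a,b)&\text{if }q\le2\le p.\end{cases}$$

**Proof**

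The variables $f$ and $h$ in (2.1) have exponents $p$ and $q'$. Call a variable *low* if its exponent is at most 2, and *high* otherwise. A density has no effect when the exponent is 2. We must therefore prove that $\rho$ is the supremum over the low densities of the infimum over the high densities of $\gamma_2(a,b)$. The facts about norms are stated for $f$, and hold equally for $h$.

Suppose $p\le2$. Then

$$\|F\|_p=\inf_a\|F\|_a. \tag{3.1}$$

One inequality is Hölder's. For the other, take $a=(1-\epsilon)|F|^p/\|F\|_p^p+\epsilon a_0$, where $a_0$ is a fixed positive density, and let $\epsilon\to0$.

Fix the low densities. Let $\tilde\rho$ be the best constant in (2.1) when the norms of the low variables are replaced by their weighted norms. Only lists for which these are finite are used. By (3.1), $\rho$ is the supremum of $\tilde\rho$ over the low densities. It remains to prove that $\tilde\rho$ is the infimum of $\gamma_2(a,b)$ over the high densities.

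If $p>2$, Hölder's inequality gives $\|F\|_a\le\|F\|_p$. Also, by the Cauchy–Schwarz inequality,

$$\sum_i\langle h_i,Tf_i\rangle\le\gamma_2(a,b)\,\|S(f)\|_a\|S(h)\|_b.$$

Hence $\tilde\rho\le\gamma_2(a,b)$ for every choice of the high densities.

For the converse, define a set of weights $\Omega_1$. If $p\le2$, it consists of the fixed weight $a^{1-2/p}$. If $p>2$, it is the nonnegative part of the unit ball of $L_{p/(p-2)}(\mu)$, with the weak topology. In this case $\|F\|_p^2=\max_{\omega\in\Omega_1}\int F^2\omega$. Define $\Omega_2$ in the same way for $h$. Each list gives a continuous affine function on the compact convex set $\Omega_1\times\Omega_2$:

$$\Phi(\omega_1,\omega_2)=\sum_i\Big[\langle h_i,Tf_i\rangle-\frac{\tilde\rho}2\int f_i^2\omega_1-\frac{\tilde\rho}2\int h_i^2\omega_2\Big].$$

By the definition of $\tilde\rho$ and the arithmetic-geometric mean inequality, $\min\Phi\le0$. Lists can be scaled and concatenated, so these functions form a convex cone.

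Ky Fan's lemma [8, 9.10] applies to a convex family of lower semicontinuous convex functions on a compact convex set. It states that if each function is nonpositive somewhere, then all are nonpositive at one point. At that point, use the one-term lists $(t,\lambda f,h/\lambda)$ and optimize over $\lambda>0$. This gives

$$\langle h,Tf\rangle\le\tilde\rho\Big(\int f^2\omega_1\Big)^{1/2}\Big(\int h^2\omega_2\Big)^{1/2}.$$

If $p>2$, let $a$ be the density proportional to $\omega_1^{p/(p-2)}+\epsilon a_0$. Then $\omega_1\le(1+\epsilon)a^{1-2/p}$. Do the same for $\omega_2$ if $q'>2$. We obtain $\gamma_2(a,b)\le(1+\epsilon)\tilde\rho$. ∎

**Remarks**

(i) Let $p=q>2$. Suppose that for every $b$ there is an $a$ for which the weighted $H_\infty$ problem has optimal norm at most $\gamma$. The solutions may be different for different weights. Theorems 2.2 and 3.2 give one controller whose $L_p$ gain is at most $(p-1)^2\gamma$. They also show that the hypothesis is necessary, up to a constant factor.

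(ii) The passage from square function inequalities to weighted inequalities follows the method of Maurey [15] and Rubio de Francia [17].

## 4. Properties of the Optimal Gain

When $p=q=2$, we have $\|\Gamma\|=\gamma_o=\gamma_{lin}$. In general $\|\Gamma\|\le\gamma_o\le\gamma_{lin}$. The first inequality holds because an admissible map of finite gain sends $0$ to $0$, and hence $\mathcal N_t$ into $\mathcal M_t$. We now determine when each inequality can be reversed up to a constant. Put

$$\theta=\Big(\frac12-\frac1p\Big)_++\Big(\frac1q-\frac12\Big)_+.$$

**Theorem 4.1**

(i) If $p\le2\le q$, then $\rho=\|\Gamma\|$, and hence $\gamma_o\le C_{p,q}\|\Gamma\|$.

(ii) For a discrete-time plant with measurements at no more than $N$ instants,
$$\gamma_o\le C_{p,q}(N+2)^\theta\|\Gamma\|.$$

(iii) If $N$ is a power of 2, some such plant has $\gamma_o\ge N^\theta\|\Gamma\|/(\kappa_p\kappa_{q'})>0$.

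Thus $\gamma_o/\|\Gamma\|$ is bounded over all plants if and only if $p\le2\le q$.

**Proof**

For a list of length $n$,

$$\Big(\sum_i\|f_i\|_s^2\Big)^{1/2}\le n^{(1/2-1/s)_+}\|S(f)\|_s.$$

For $s\le2$ this is the reverse triangle inequality in $L_{s/2}$. For $s\ge2$ it follows from $\sum_i|f_i|^s\le S(f)^s$ and Hölder's inequality. Hence (2.1) holds for lists of length $n$ with $n^\theta\|\Gamma\|$ in place of $\rho$. This proves (i).

In (ii), $\tau$ takes at most $N+1$ values. The proof of the upper bound in Theorem 2.2 therefore uses only lists of length at most $N+2$, and (ii) follows.

For (iii), let $X=\ell_p^N$ and $Y=\ell_q^N$. Let $(\varphi_k)$ be the standard basis if $p\ge2$, and otherwise the orthonormal Walsh basis, whose entries are $\pm N^{-1/2}$. Let $(\psi_k)$ be the standard basis if $q\le2$, and otherwise the Walsh basis. Define the plant by

$$y(k)=\langle\varphi_k,w\rangle\quad(1\le k\le N),\qquad Tw-Uv=\sum_{k=1}^N\big(\langle\varphi_k,w\rangle-v(k-1)\big)\psi_k.$$

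Then $\mathcal N_k=\operatorname{span}\{\varphi_j:j\ge k\}$ and $\mathcal M_k^\perp=\operatorname{span}\{\psi_j:j\le k\}$. On these spaces $\langle h,Tf\rangle$ equals $\langle\varphi_k,f\rangle\langle h,\psi_k\rangle$ for $1\le k\le N$, and zero for other $k$. Hence

$$0<\|\Gamma\|\le\max_k\|\varphi_k\|_{p'}\|\psi_k\|_q=N^{1/q-1/p-\theta}.$$

The test list $(k,\varphi_k,\psi_k)$ has both square functions identically 1. It gives $\rho\ge N^{1/q-1/p}$, and Theorem 2.2 completes the proof. ∎

**Theorem 4.2**

If $q\le2\le p$, then $\gamma_{lin}\le\rho\le\kappa_p\kappa_{q'}\gamma_o$. For all other exponents, $\gamma_{lin}/\gamma_o$ is unbounded over plants.

**Proof**

Let $q\le2\le p$. By Theorem 3.2, choose $a,b$ with $\gamma_2(a,b)\le\rho+\epsilon$. The inclusions $X\subset\mathcal H_a$ and $Y^*\subset\mathcal H_b$ are contractions. The form in Lemma 3.1 therefore defines an operator $Z:X\to Y$ of norm at most $\rho+\epsilon$. The operator $T-Z$ maps each $\mathcal N_t$ into $\mathcal M_t$, so it is admissible. Thus $\gamma_{lin}\le\rho$.

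Now let $p<2$. By Kashin's theorem [13], for even $n$ there is a subspace $\mathcal N\subset\mathbb R^n$ of dimension $n/2$ on which $\|f\|_2\le cn^{-1/2}\|f\|_1$. Here $c$ is an absolute constant.

Take $X=\ell_p^n$, with measurement and control at time 0 only, and with $\ker V=\mathcal N$. Let $T=U$ be an isometric embedding of $\ell_2^n$ in $L_q$, given by independent Gaussian variables. The error has norm $\|w-v\|_2$. Hence $\|\Gamma\|\le cn^{1/2-1/p}$, and $\gamma_o\to0$ as $n\to\infty$ by Theorem 4.1(ii).

For linear $Q$, the matrix $I-QV$ is the identity on $\mathcal N$. Its squared Frobenius norm is at least $n/2$, so one of its columns has Euclidean length at least $2^{-1/2}$. Hence $\gamma_{lin}\ge2^{-1/2}$.

If $q>2$, construct this example for the exponents $(q',p')$ and apply Corollary 2.3. ∎

**Remark**

Theorem 4.1 parallels the known condition under which bounded families of operators are R-bounded [1]. The negative part of Theorem 4.2 is the classical gap between linear and nonlinear recovery.

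## 5. Memory Reduction in $L_p$ Synthesis

The optimal $Q$ of Section 2 was obtained by compactness, and it may use the entire past. For the usual discrete-time plants, a controller of much simpler form comes arbitrarily close to it.

**Theorem 5.1**

Let $p=q$, and let $T,U,V$ be convolutions on $\mathbb Z$ with absolutely summable matrix kernels. For every $\epsilon>0$ there are an integer $L$ and a Borel function $F$ such that the controller

$$v(t)=F\big(y(t),y(t-1),\dots,y(t-L+1)\big)$$

satisfies (1.1) with $\gamma=\gamma_o+\epsilon$.

**Proof**

Let $\chi_j$ be the indicator of $[j,j+L)$. Give families of signals $(x_j)_{j\in\mathbb Z}$ the norm $(L^{-1}\sum_j\|x_j\|_p^p)^{1/p}$, and let maps act on families term by term. Define

$$\mathcal Aw=(\chi_jw)_j,\qquad\mathcal Bx=L^{-1}\sum_j\chi_jx_j.$$

Then $\mathcal A$ is an isometry and $\mathcal B\mathcal A=I$. The map $\mathcal B$ is the adjoint of $\mathcal A$ taken with exponent $p'$, so it is a contraction.

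Counting the windows which contain exactly one of $t$ and $t-n$ gives

$$\|\mathcal AD^n-D^n\mathcal A\|=\big(2\min(|n|,L)/L\big)^{1/p}.$$

By dominated convergence and duality, every convolution $G$ with summable kernel satisfies

$$\|\mathcal AG-G\mathcal A\|\to0,\qquad\|\mathcal BG-G\mathcal B\|\to0\qquad(L\to\infty). \tag{5.1}$$

Let $Q$ be optimal and time-invariant, and put $Q_L=\mathcal B\circ Q\circ\mathcal A$. This map is time-invariant, and its output at time $t$ depends only on $y(t-L+1),\dots,y(t)$.

Given $w$, the open mapping theorem and (5.1) provide a family $\tilde w$ such that

$$V\tilde w=\mathcal AVw,\qquad\|\tilde w-\mathcal Aw\|\le o(1)\|w\|_p,$$

where $o(1)$ is uniform in $w$. Put $\tilde v=Q(V\tilde w)$. Its norm is $O(\|w\|_p)$, and

$$Tw-UQ_L(Vw)=\mathcal B(T\tilde w-U\tilde v)+\mathcal B(\mathcal AT-T\mathcal A)w+\mathcal BT(\mathcal Aw-\tilde w)+(\mathcal BU-U\mathcal B)\tilde v.$$

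The first term has norm at most $\gamma_o(1+o(1))\|w\|_p$. The other three are $o(1)\|w\|_p$. Fix $L$ so that the error gain is at most $\gamma_o+\epsilon/2$.

Finally, round each entry of $y$ toward zero on the grid $\{0,\pm(1+\delta)^k:k\in\mathbb Z\}$, and apply $Q_L$ to the rounded signal. This signal equals $V\hat w$ for some $\hat w$ with $\|\hat w-w\|_p=O(\delta)\|w\|_p$. The error gain therefore increases by $O(\delta)$, which is below $\epsilon/2$ for small $\delta$. The resulting $F$ is constant on each of countably many boxes, so it is Borel. ∎

## 6. Example

Let $G(\zeta)$ be a scalar real-rational function with no poles in $|\zeta|\le1$ and no zeros on $|\zeta|=1$. The signal $y=Gw$ is to be predicted one step ahead, with $p=q$. This is the plant

$$(T,U,V)=(G,D,G). \tag{6.1}$$

For $p=2$ the optimal gain is the Mahler measure

$$M(G)=\exp\Big(\frac1{2\pi}\int_0^{2\pi}\ln|G(e^{i\omega})|\,d\omega\Big),$$

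as in the Szegő–Kolmogorov formula. The same number governs every $p\in(1,2]$.

**Theorem 6.1**

For the plant (6.1) and $1<p\le2$, we have $\rho=M(G)$. Hence

$$(p^*-1)^{-1/2}M(G)\le\gamma_o\le(p^*-1)^2M(G).$$

The same statements hold for the plant $(G,G,D)$ and $2\le p<\infty$.

**Proof**

The second plant is the transpose of the first, so it suffices to consider (6.1). Factor $G=\Theta G_o$, where $\Theta$ is inner, $G_o$ is stable with a stable inverse, and $G_o(0)=M(G)$.

Terms with $t=\pm\infty$ contribute nothing to the left side of (2.1). For an integer $t$, $f\in\mathcal N_t$ means that $\Theta f$ vanishes before $t$, and $h\in\mathcal M_t^\perp$ means that $h$ vanishes after $t$. Thus

$$\langle h,Gf\rangle=M(G)\,h(t)\,(\Theta f)(t).$$

Let $e_t$ be the unit impulse at $t$. Given a test list, let $\mathbf F$ be the matrix with columns $f_i\in\ell_p\subset\ell_2$. Let $\mathbf H$ be the matrix with columns $h_i(t_i)e_{t_i}$. Since $\Theta$ is unitary on $\ell_2(\mathbb Z)$, Hölder's inequality for Schatten norms gives

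$$\sum_i\langle h_i,Gf_i\rangle=M(G)\operatorname{tr}(\mathbf H^*\Theta\mathbf F)\le M(G)\,\|\mathbf H\|_{\mathcal S_{p'}}\|\mathbf F\|_{\mathcal S_p}.$$

The matrix $\mathbf H\mathbf H^*$ is diagonal, with entries at most $S(h)^2$. Hence $\|\mathbf H\|_{\mathcal S_{p'}}\le\|S(h)\|_{p'}$. Since $x^{p/2}$ is concave,

$$\|\mathbf F\|_{\mathcal S_p}^p=\sum_t\langle e_t,(\mathbf F\mathbf F^*)^{p/2}e_t\rangle\le\sum_t\langle e_t,\mathbf F\mathbf F^*e_t\rangle^{p/2}=\|S(f)\|_p^p.$$

This proves $\rho\le M(G)$.

For the converse, use the list $(k,\Theta^*e_k,e_k)$, $1\le k\le n$. The left side of (2.1) is $nM(G)$, and $\|S(h)\|_{p'}=n^{1/p'}$. The function $S(f)$ is at most 1 and vanishes after time $n$. It decays exponentially at negative times, uniformly in $n$. Thus $\|S(f)\|_p^p\le n+O(1)$, and letting $n\to\infty$ gives $\rho\ge M(G)$. ∎

**Remarks**

(a) Consider the controllable single-input system

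$$x(t+1)=Ax(t)+B\big(u(t)+w(t)\big),$$

where no eigenvalue $\lambda_i$ of $A$ lies on the unit circle. The input sensitivity is the map $w\mapsto u+w$. Choose $F_0$ with $A+BF_0$ stable, and write $u=F_0x-v$. Then

$$u+w=G(w-v),\qquad G(\zeta)=\frac{\det(I-\zeta A)}{\det(I-\zeta(A+BF_0))}.$$

State feedback reveals $w$ with one step of delay, so this is the plant $(G,G,D)$. Jensen's formula gives $M(G)=\prod_i\max(1,|\lambda_i|)$. For $2\le p<\infty$, the optimal $\ell_p$ gain of the input sensitivity therefore lies between $(p-1)^{-1/2}$ and $(p-1)^2$ times this product, whatever the number of states.

(b) Neither the operator norm nor linear time-invariant design detects the value in Theorem 6.1. Let $p<2$ and

$$G=\Big(\frac{\zeta-1/2}{1-\zeta/2}\Big)^n.$$

Then $M(G)=1$, so $\gamma_o$ stays between two positive constants.

Szehr and Zarouf [20] show that the Taylor coefficients of $(1-\zeta^2)G$ are uniformly $O(n^{-1/2})$. Their $\ell_2$ norm is $\sqrt2$, so their $\ell_{p'}$ norm $\delta_n$ is $O(n^{1/2-1/p})$. For $f\in\mathcal N_0$ we have $(Gf)(0)=((I-D^2)Gf)(0)$. Hence $\|\Gamma\|\le\delta_n$, which tends to zero.

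A linear time-invariant predictor has error transfer function $GH$, with $H\in H_2$ and $H(0)=1$. The inner product of $GH$ with $(1-\zeta^{-2})G$ on the circle equals 1. By Hölder's inequality, the impulse response of the error has $\ell_p$ norm at least $1/\delta_n$, which tends to infinity.

## 7. Conclusions

For plants satisfying (1.2) and $1<p,q<\infty$, the 4-block operators of $H_\infty$ theory determine the best achievable $L_p$ to $L_q$ gain up to factors independent of the plant. Two changes to the classical statement are made: the operators at different times are measured together, and the controller may be nonlinear. Section 4 shows that both changes are needed whenever $p=q\ne2$. Theorem 3.2 expresses the resulting quantity entirely through weighted $H_\infty$ problems.

These results concern achievable performance. We give no efficient algorithm for evaluating $\rho$ or constructing the controller in general, and we do not claim that the constants in (1.4) are best possible.
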